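\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata,arrows}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\game}{\mathcal{G}}
\newcommand{\dfa}{\mathcal{D}}
\newcommand{\mats}{\mathcal{M}}
\newcommand{\pfa}{\mathcal{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pval}{\mathrm{pval}}
\newcommand{\Succ}{\mathsf{succ}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\zip}{\mathsf{zip}}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\title{Synthesizing near-optimal coalition strategies\\ from a shared random seed}
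\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a parameterized concurrent game, agents who do not know how many
  they are cooperate on a finite graph whose edges carry regular
  languages. Bertrand, Bouyer and Majumdar showed how to synthesize
  pure coalition strategies for safety, and asked about other
  objectives. We let the coalition randomize, and we maximize its
  probability of winning for the worst number of agents. This number is
  chosen without seeing the random draw, while any non-determinism of
  the graph is resolved with knowledge of the draw. When the agents
  share a random seed, we prove for all $\omega$-regular objectives
  that the value can be approximated, and a near-optimal strategy
  synthesized, in elementary time. We also prove that it is decidable
  whether this value is~$1$. When the agents only have private coins,
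  we prove a dichotomy: the value can be approximated for an
  $\omega$-regular objective if and only if that objective is a safety
  property.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subparagraph*{Context.}
A protocol for a sensor network or a fleet of robots is usually written
before the number of participants is known. Parameterized verification
checks such a protocol for all numbers at once~\cite{Esp14}.
Distributed synthesis aims at constructing the protocol, and is
undecidable in general even for a fixed number of
processes~\cite{PR90}. It is therefore of interest to find settings in
which protocols for any number of agents can be synthesized from
general specifications, liveness included.

\subparagraph*{Parameterized concurrent games on graphs.}
Bertrand, Bouyer and Majumdar~\cite{BBM19} introduced games on graphs
whose edges are labeled by regular languages. The actions of $k$ agents
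form a word of length $k$, and the play follows an edge whose language
contains this word. The agents see the vertices, but they are not
told~$k$. In~\cite{BBM19}, a single agent plays against all the others.
She has finitely many actions, and her knowledge about $k$ ranges over
finitely many sets.

In the \emph{coalition problem}~\cite{BBM20}, all agents cooperate. A
move is then an infinite word, with one letter for each potential
agent, and the knowledge about $k$ can be an arbitrary set of
integers. For safety objectives, the existence of a pure strategy that
wins for all $k$ is decided in~\cite{BBM20} by unfolding the graph into
a finite tree. That paper observes that the unfolding is incorrect for
reachability, and names more general objectives as its main open
direction. Bertrand, Bouyer, Lapointe and Mascle~\cite{BBLM25} solved
the pure reachability problem for graphs with a single non-sink vertex,
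and left general graphs open.

\subparagraph*{Randomized strategies.}
In concurrent games one usually allows randomization, and asks for the
value of the game and whether it equals~$1$ (limit-sure
winning)~\cite{AHK98}. For a team it matters whether randomness is
shared. Brice et al.~\cite{BHMST26a,BHMST26b} study teams of a given
size with private coins, and show in particular that limit-sure
reachability is $\mathsf{NP}$-complete. A hidden parameter that stays
fixed during the play also appears in multiple-environment Markov
decision processes~\cite{RS14}, whose value can be approximated for
parity objectives~\cite{CDRS25}. There the parameter and the moves
range over finite sets.

\subparagraph*{Contribution.}
We study the coalition problem for randomized strategies. The
\emph{value} of a game is the supremum of the winning probabilities
that one strategy can guarantee for all numbers of agents. We call a
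number of agents a \emph{size}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=latex',semithick,shorten >=1pt,
  every state/.style={inner sep=1pt,minimum size=6mm}]
\node[state] (a) at (0,0) {$v$};
\node[state,double] (b) at (2.4,0) {$\top$};
\node[state] (c) at (6.5,0) {$v$};
\node[state,double] (d) at (8.9,0) {$\top$};
\path[->]
 (a) edge[loop above] node {$0^+\cup 0^*100^+$} (a)
 (a) edge node[above] {$0^*1$} (b)
 (b) edge[loop right] node {$\Sigma^+$} (b)
 (c) edge[loop above] node {$0^+$} (c)
 (c) edge node[above] {$0^*1$} (d)
 (d) edge[loop right] node {$\Sigma^+$} (d);
\end{tikzpicture}
\caption{Two games in which the goal is to reach $\top$. Words that are
  not shown lead to a losing sink $\bot$. With a shared seed, the value
  is $1$ on the left and $0$ on the right.}
\label{fig:examples}
\end{figure}

Consider the left game of Fig.~\ref{fig:examples}, and write
$e_k=0^{k-1}10^\omega$. Playing $e_k$ at $v$ wins for size $k$, loses
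for size $k+1$, and changes nothing for the other sizes. In fact every
move that wins for $k$ loses for $k+1$. A strategy that wins for both
must thus win for $k+1$ in an earlier round, and so every pure strategy
loses for infinitely many sizes. Now let the agents draw a common
residue modulo $m$, and give up the sizes in that class. The other
sizes form finite intervals. The agents treat these intervals from left
to right, and each interval from right to left. Every size is won with
probability $1-1/m$, so the value is~$1$.

In the right game, the moves $e_k,e_{k-1},\dots,e_1$ win for all sizes
up to $k$. However, the first move other than $0^\omega$ sends all but
finitely many sizes to $\bot$. Every pure strategy therefore wins for
finitely many sizes only, and the value is~$0$. In particular, the
value is not the limit of the values for boundedly many agents.

Our main result (Theorem~\ref{thm:shared}) concerns agents who share a
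random seed, and covers all graphs and all $\omega$-regular objectives.
The value can be approximated, and a near-optimal strategy synthesized,
in elementary time. It is also decidable whether the value is~$1$. As
the left game shows, this differs from the existence of a pure winning
strategy, which we do not address. Our second result
(Theorem~\ref{thm:private}) shows that sharing is necessary: with
private coins, safety properties are the only $\omega$-regular
objectives for which the value can be approximated. In both results the
size is chosen without seeing the random draw, and non-determinism in
the graph, if there is any, is resolved with knowledge of the draw.

The proof of the main result generalizes the first example. We give up
a sparse periodic set of sizes, placed at a random offset, as in the
shifting technique of approximation algorithms~\cite{HM85,Bak94}. The
agents at these positions can then steer the edge automata between the
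remaining blocks of sizes. Cutting moves into a prefix and repeated
slices is also the viewpoint of~\cite{BBLM25}. Our main observation is
that, once there are gaps between the blocks, the game on infinitely
many blocks is equivalent to a finite game on two of them.

\section{Game setting}
\label{sec:setting}

We write $[n]=\{1,\dots,n\}$ and $c+X=\{c+i\mid i\in X\}$. The prefix
of length $k$ of a word $w$ is $w_{\le k}$. Arenas and pure strategies
are those of~\cite{BBM19,BBM20}.

\begin{definition}
  A \emph{parameterized arena} consists of a finite set $V$ of
  vertices, a finite set $\Sigma$ of actions and, for all $v,v'\in V$,
  a possibly empty regular language $\Delta(v,v')\subseteq\Sigma^+$,
  given by a complete deterministic finite automaton (DFA). We require
  $\bigcup_{v'}\Delta(v,v')=\Sigma^+$ for every $v$. The arena is
  \emph{deterministic} if these unions are disjoint.
\end{definition}

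Let $\dfa=(Q,q_0,\delta)$ be the product of the edge automata. Let
$\Succ(v,q)$ be the set of $v'$ such that the automaton of
$\Delta(v,v')$ is in an accepting state in $q$. Thus a non-empty word
$u$ is in $\Delta(v,v')$ iff $v'\in\Succ(v,\delta(q_0,u))$.

\subparagraph*{History, play and strategy.}
Histories are elements of $V^+$, and plays are elements of $V^\omega$.
A \emph{pure coalition strategy} is a map
$\sigma:V^+\to\Sigma^\omega$. Its $j$-th letter defines the strategy
$\sigma_j:V^+\to\Sigma$ of Agent~$j$. A history or play $v_0v_1\cdots$
is \emph{$k$-compatible} with $\sigma$ if each of its steps satisfies
$\sigma(v_0\cdots v_j)_{\le k}\in\Delta(v_j,v_{j+1})$. Every
$k$-compatible history extends to a $k$-compatible play.

\subparagraph*{Objectives.}
A \emph{game} $\game$ consists of an arena whose vertices are colored
by a finite set $C$, an initial vertex $v_0$, and a Borel
\emph{objective} $\Omega\subseteq C^\omega$. A play \emph{satisfies}
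$\Omega$ if its sequence of colors is in $\Omega$. Let $W_v(\sigma)$ be
the set of sizes $k\ge1$ such that all plays from $v$ that are
$k$-compatible with $\sigma$ satisfy $\Omega$, and let
$W(\sigma)=W_{v_0}(\sigma)$. A set of sizes is \emph{winnable from $v$}
if it is included in some $W_v(\sigma)$.

A \emph{safety} objective is a topologically closed one. A
\emph{parity} objective has integer colors, and requires the largest
color seen infinitely often to be even. An $\omega$-regular objective
is given by a deterministic parity automaton. Each agent can run this
automaton on the history, so taking its product with the arena reduces
the objective to parity and leaves $\dfa$ unchanged. If $\Omega$ is a
safety objective, then the objective in the product is to stay in a set
$S$ of vertices, namely those from whose automaton state some word is
accepted.

\subparagraph*{Randomized coalition strategies.}
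A \emph{randomized strategy} is a Borel probability measure $\mu$ on
pure strategies, for the product topology. One can think of the drawn
strategy as a function of a seed known to all agents. The
\emph{guarantee} of $\mu$ is\footnote{The event $k\in W(\sigma)$ is
  co-analytic, hence measurable for the completion of $\mu$.}
\[
  g(\mu)=\inf_{k\ge1}\ \mu\{\sigma\mid k\in W(\sigma)\}.
\]
We call $\mu$ \emph{private} if $\sigma_1,\sigma_2,\dots$ are
independent under $\mu$. Coins tossed during the play are covered by
these definitions, since they can be tossed in advance.

The size $k$ may depend on $\mu$, but not on the draw. A draw counts as
a success only if it wins against all resolutions of the
non-determinism. On a deterministic arena, $g(\mu)$ is simply the
infimum over $k$ of the probability that the play with $k$ agents
satisfies $\Omega$.

\subparagraph*{The coalition value problem.}
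The \emph{value} $\val(\game)$ is the supremum of $g(\mu)$ over all
randomized strategies. The \emph{private value} $\pval(\game)$ is the
supremum over private ones.

\medskip
\noindent\fbox{\begin{minipage}{.97\linewidth}
  \textsc{Coalition value problem}\\
  \textbf{Input}: A game $\game$ with an $\omega$-regular objective,
  and $\eps=1/N$ for an integer $N\ge2$.\\
  \textbf{Output}: A rational number within $\eps$ of $\val(\game)$,
  and a randomized strategy $\mu$ with $g(\mu)\ge\val(\game)-\eps$.
\end{minipage}}
\medskip

The \emph{private} coalition value problem asks the same for
$\pval(\game)$ and a private strategy. We prove the following two
theorems in Sections~\ref{sec:shared} and~\ref{sec:private}.

\begin{theorem}
\label{thm:shared}
  For games with $\omega$-regular objectives, given by deterministic
  parity automata, the following hold.
  \begin{enumerate}
  \item The coalition value problem can be solved in time
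    $2^{E/\eps}$, where $E$ is doubly exponential in the size of the
    game. The synthesized strategy uses $O(|Q|^2+\log(1/\eps))$ shared
    random bits, a finite memory and one counter.
  \item It is decidable whether $\val(\game)=1$.
  \end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:private}
  Let $\Omega$ be an $\omega$-regular objective.
  \begin{enumerate}
  \item If $\Omega$ is a safety objective, then there is an algorithm
    for the private coalition value problem on games with objective
    $\Omega$.
  \item Otherwise, no algorithm distinguishes games with objective
    $\Omega$ and private value $1$ from those with private value at
    most $1/2$, even on deterministic arenas.
  \end{enumerate}
\end{theorem}

\section{Solving the coalition value problem}
\label{sec:shared}

Section~\ref{subsec:twoblock} defines a finite game, and shows that it
characterizes the winnable sets of a certain periodic shape.
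Section~\ref{subsec:value} shows that these sets suffice to approach
the value. Both sections apply to any Borel objective. The two parts of
Theorem~\ref{thm:shared} are then proved in
Sections~\ref{subsec:synthesis} and~\ref{subsec:one}.

\subsection{The two-block game}
\label{subsec:twoblock}

For $\ell\ge1$, let $R_\ell\subseteq Q\times Q$ relate $q$ to $q'$ if
some word of length $\ell$ leads from $q$ to $q'$ in $\dfa$. These
relations are the powers of $R_1$ in a semigroup with $2^{|Q|^2}$
elements. Hence we can compute $L\le2^{|Q|^2}$ such that $R_L$ is
idempotent, which gives
\begin{equation}
\label{eq:idem}
  R_{jL}=R_L\qquad\text{for all } j\ge1.
\end{equation}
We write $q\lto q'$ for $(q,q')\in R_L$. Throughout
Section~\ref{sec:shared}, $n$ is a positive multiple of $L$.

A \emph{segment} is a pair $s=(q,u)\in Q\times\Sigma^n$. We set
$\In(s)=q$, $\Out(s)=\delta(q,u)$ and
\[
  \keep(s,v,v')=\{i\in[n]\mid v'\in\Succ(v,\delta(q,u_{\le i}))\}.
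\]
The segment of $w\in\Sigma^\omega$ \emph{at} $c\ge0$ is
$s=(\delta(q_0,w_{\le c}),\,w_{c+1}\cdots w_{c+n})$. For $i\in[n]$, it
satisfies
\begin{equation}
\label{eq:keep}
  i\in\keep(s,v,v')\iff w_{\le c+i}\in\Delta(v,v').
\end{equation}

A \emph{configuration} is a triple $T=(f,X,Y)$ made of a \emph{flag}
$f\in\{0,1\}$, a \emph{front} $X\subseteq[n]$ and a \emph{tail}
$Y\subseteq[n]$. Intuitively, $X$ lists the sizes that are still
possible in the block being treated, and $Y$ lists those that are still
possible in each of the infinitely many later blocks. The flag is $0$
when the front block begins with Agent~$1$. A pair of segments $(s,t)$
is \emph{legal} for the flag $f$ if
\[
  \Out(s)\lto\In(t),\qquad \Out(t)\lto\In(t),\qquad\text{and}\qquad
  \begin{cases}
    q_0=\In(s)&\text{if } f=0,\\
    q_0\lto\In(s)&\text{if } f=1.
  \end{cases}
\]
Legal pairs exist: in any $\omega$-word, take the segment at $fL$ and a
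segment that occurs at infinitely many multiples of $L$.

\begin{definition}
  The \emph{two-block game} $\game_n$ is a turn-based game of perfect
  information between Eve and Adam. Its positions are pairs $(v,T)$ of
  a vertex and a configuration. A round from $(v,(f,X,Y))$ has three
  steps.
  \begin{enumerate}
  \item If $X=\emptyset$, the configuration is replaced by $(1,Y,Y)$.
    This is a \emph{renewal}.
  \item Eve picks a pair $(s,t)$ that is legal for the current flag.
    Then Adam picks any $v'\in V$.
  \item The front is intersected with $\keep(s,v,v')$, the tail is
    intersected with $\keep(t,v,v')$, and the vertex becomes $v'$.
  \end{enumerate}
  Eve wins if the sequence of vertices satisfies $\Omega$ or if there
  are infinitely many renewals.
\end{definition}

\subparagraph*{Correctness of the two-block game.}
Let $T=(f,X,Y)$ and $a\in\{0,L,2L,\dots,n\}$. We set
\[
  c_0=fL,\qquad c_b=fL+a+L+(b-1)(n+L)\quad\text{for } b\ge1.
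\]
\emph{Block $0$} is the interval $c_0+[a]$, and \emph{block $b$} is
$c_b+[n]$ for $b\ge1$. Consecutive blocks are separated by a \emph{gap}
of $L$ positions. Define
\[
  K_a(T)=\big(c_0+(X\cap[a])\big)\ \cup\ \bigcup_{b\ge1}(c_b+Y).
\]

\begin{lemma}
\label{lem:eve-to-coalition}
  If Eve wins $\game_n$ from $(v,T)$, then $K_a(T)$ is winnable from
  $v$ for every $a\in\{0,L,\dots,n\}$.
\end{lemma}

\begin{proof}
  Fix a winning strategy of Eve. Given a history $h$ from $v$, run this
  strategy with the successive vertices of $h$ as Adam's choices. Let
  $(s,t)$ be Eve's next pair, and let $r$ be the number of renewals
  that have occurred when she picks it. We build $\sigma(h)$ as
  follows. On block $r$ we write the word of $s$, truncated to $a$
  letters if $r=0$. On every later block we write the word of $t$. We
  fill the other positions so that $\dfa$ enters block $r$ in state
  $\In(s)$, and every later block in state $\In(t)$.

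  Let us check that this is possible. If $r=0$ and $f=0$, nothing
  precedes block $r$, and $\In(s)=q_0$. Otherwise the current flag is
  $1$, so $q_0\lto\In(s)$. As $c_r$ is a positive multiple of $L$,
  \eqref{eq:idem} provides the first $c_r$ letters. The gap after block
  $r$ is filled using $\Out(s)\lto\In(t)$. If $s$ was truncated, the
  state at the end of block $0$ leads to $\In(t)$ by a word of length
  $n-a+L$, hence by a word of length $L$. The later gaps are filled
  using $\Out(t)\lto\In(t)$.

  Let $k=c_b+i$ be an element of $K_a(T)$ in block $b$, and let $\rho$
  be a play from $v$ that is $k$-compatible with $\sigma$. In the
  corresponding play of $\game_n$, the following holds at all times:
  \begin{center}
    either $r<b$ and $i$ is in the tail, or $r=b$ and $i$ is in the
    front.
  \end{center}
  It holds initially, and step~3 preserves it by~\eqref{eq:keep}. A
  renewal requires an empty front, so it only occurs when $r<b$. It
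  increments $r$ and copies the tail to the front, which preserves the
  property too. Thus there are at most $b$ renewals. Since Eve wins,
  $\rho$ satisfies $\Omega$.
\end{proof}

The converse holds under a weaker hypothesis: the copies of $Y$ need
not be evenly spaced.

\begin{lemma}
\label{lem:coalition-to-eve}
  Let $W$ be winnable from $v$, and let $T=(f,X,Y)$. Assume that
  \begin{itemize}
  \item $c+X\subseteq W$, where $c=0$ if $f=0$, and $c$ is some
    positive multiple of $L$ if $f=1$;
  \item $d+Y\subseteq W$ for infinitely many multiples $d$ of $L$.
  \end{itemize}
  Then Eve wins $\game_n$ from $(v,T)$.
\end{lemma}

\begin{proof}
  Fix $\sigma$ with $W\subseteq W_v(\sigma)$. During a play of
  $\game_n$, call $k$ \emph{alive} if $k\in W$ and the current sequence
  $h$ of vertices is $k$-compatible with $\sigma$. Eve maintains a
  multiple $c$ of $L$, which is zero exactly when the flag is $0$, and
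  an infinite set $D$ of positive multiples of $L$. Her invariant is
  that, for the current front $X$ and tail $Y$, all elements of $c+X$
  and of $d+Y$ with $d\in D$ are alive. The hypotheses provide the
  initial $c$ and $D$.

  At a renewal, Eve replaces $c$ by any element of $D$. In step~2, she
  lets $s$ be the segment of $\sigma(h)$ at $c$. There are finitely
  many segments, so some segment $t$ occurs in $\sigma(h)$ at
  infinitely many $d\in D$. She restricts $D$ to these $d$, and plays
  $(s,t)$.

  To see that this pair is legal, take $d,d'\in D$ with $d>c+n$ and
  $d'>d+n$. The run of $\dfa$ on $\sigma(h)$ goes from $q_0$ to
  $\In(s)$ in $c$ steps, from $\Out(s)$ to $\In(t)$ in $d-c-n$ steps,
  and from $\Out(t)$ to $\In(t)$ in $d'-d-n$ steps. Legality follows
  from~\eqref{eq:idem}. By~\eqref{eq:keep}, step~3 preserves the
  invariant whatever Adam picks.

  Suppose that there are finitely many renewals. From some round on,
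  $c$ is constant, and the front is non-empty and can only shrink. Some
  size $c+i$ is therefore alive forever. The play is then
  $(c+i)$-compatible with $\sigma$, and $c+i\in W$, so it satisfies
  $\Omega$.
\end{proof}

\subsection{Approximating the value by a linear program}
\label{subsec:value}

Call a pair $(X,Y)$ of subsets of $[n]$ \emph{good} if Eve wins
$\game_n$ from $(v_0,(0,X,Y))$. The pair $(\emptyset,\emptyset)$ is
good, since it causes a renewal in every round. Let $\lambda_n$ be the
largest $\lambda$ for which some probability distribution $\pi$ on good
pairs satisfies
\begin{equation}
\label{eq:lp}
  \pi\{(X,Y)\mid i\in X\}\ge\lambda
  \quad\text{and}\quad
  \pi\{(X,Y)\mid i\in Y\}\ge\lambda
  \qquad\text{for all } i\in[n].
\end{equation}

\begin{proposition}
\label{prop:sandwich}
  For every Borel objective, every $m\ge1$ and $n=mL$,
  \[
    \frac{m}{m+1}\,\lambda_n\ \le\ \val(\game)\ \le\ \lambda_n .
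  \]
\end{proposition}

\begin{proof}
  For the lower bound, let $\pi$ and $\lambda$ satisfy~\eqref{eq:lp}.
  Draw $(X,Y)$ according to $\pi$ and, independently, draw $j$
  uniformly in $\{0,\dots,m\}$. Play the strategy given by
  Lemma~\ref{lem:eve-to-coalition} for $K_{jL}(0,X,Y)$. The gaps are
  the intervals $\ell L+[L]$ with $\ell\equiv j\pmod{m+1}$, so a given
  size $k$ lies in a gap for exactly one value of $j$. For each other
  value, $k$ lies in a block, and belongs to $K_{jL}(0,X,Y)$ with
  probability at least $\lambda$. The guarantee is thus at least
  $\lambda m/(m+1)$.

  For the upper bound, let $\mu$ be any randomized strategy. For a pure
  strategy $\sigma$ and a multiple $d$ of $L$, set
  \[
    X(\sigma)=W(\sigma)\cap[n],\qquad
    Y_d(\sigma)=\{i\in[n]\mid d+i\in W(\sigma)\}.
  \]
  Let $\pi_d$ be the law of $(X(\sigma),Y_d(\sigma))$ under $\mu$. It
  satisfies the inequalities~\eqref{eq:lp} with $\lambda=g(\mu)$, but
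  it may give weight to pairs that are not good.

  For a fixed $\sigma$, the sequence $(Y_d(\sigma))_d$ takes finitely
  many values. So for all large $d$, the set $Y_d(\sigma)$ is a value
  taken infinitely often, and $(X(\sigma),Y_d(\sigma))$ is good by
  Lemma~\ref{lem:coalition-to-eve}. By dominated convergence, the
  weight that $\pi_d$ gives to good pairs tends to $1$. Any limit point
  of $(\pi_d)_d$ is therefore a distribution on good pairs that
  satisfies~\eqref{eq:lp} with $\lambda=g(\mu)$. Hence
  $g(\mu)\le\lambda_n$.
\end{proof}

\subsection{Synthesizing a near-optimal strategy}
\label{subsec:synthesis}

For the rest of Section~\ref{sec:shared}, $\Omega$ is a parity
objective. Then $\game_n$ is a finite parity game: give positions with
an empty front a new largest even color. Finite parity games are
positionally determined, and can be solved in time polynomial in their
size for a fixed number of colors, with an exponent linear in that
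number~\cite{Zie98}.

\begin{proof}[Proof of Theorem~\ref{thm:shared}(1)]
  Let $m+1$ be the least power of two that is at least $2/\eps$, and
  let $n=mL$. The game $\game_n$ has $2|V|4^n$ positions, and Eve has
  at most $|Q|^2|\Sigma|^{2n}$ choices in each. We solve it, and then
  solve the linear program~\eqref{eq:lp}, which has at most $4^n+1$
  variables. This takes time $2^{n\cdot\mathrm{poly}(|\game|)}$. As
  $n\le4L/\eps$, $L\le2^{|Q|^2}$ and $|Q|$ is at most exponential in
  $|\game|$, this is the announced bound. By
  Proposition~\ref{prop:sandwich}, $\lambda_n$ is within $\eps/2$ of
  $\val(\game)$.

  Apart from non-negativity, the program has $2n+1$ constraints. A
  basic optimal solution $\pi$ is thus supported on at most $2n+1$
  pairs. Let $\ell$ be least with $2^\ell\ge2(2n+1)/\eps$. Round the
  weights down to multiples of $2^{-\ell}$, and give the remaining mass
  to $(\emptyset,\emptyset)$. The result satisfies~\eqref{eq:lp} with
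  $\lambda=\lambda_n-\eps/2$. The strategy built from it in the proof
  of Proposition~\ref{prop:sandwich} guarantees at least
  $\lambda_n-\eps\ge\val(\game)-\eps$. It uses
  $\ell+\log_2(m+1)=O(\log(L/\eps))$ random bits.

  Finally, use a positional strategy for Eve in
  Lemma~\ref{lem:eve-to-coalition}. Each agent then computes her action
  from her identifier, the seed, the current position of $\game_n$ and
  the number $r$ of renewals.
\end{proof}

\begin{remark}
  Taking $m=1$ shows that $\val(\game)=0$ iff $\lambda_L=0$, which is
  decidable. The two lemmas also give a result on pure strategies. Let
  $\kappa_n$ be the maximum of $|Y|/n$ over good pairs, for $n=mL$. The
  proof of Proposition~\ref{prop:sandwich} shows that every $W(\sigma)$
  has upper density at most $\kappa_n$. By
  Lemma~\ref{lem:eve-to-coalition}, some $W(\sigma)$ contains an
  ultimately periodic set of density $\kappa_nm/(m+1)$. So the best
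  upper density of sizes that one pure strategy can win is also
  computable to any precision.
\end{remark}

\subsection{Deciding whether the value is one}
\label{subsec:one}

We have $\lambda_n=1$ iff $([n],[n])$ is good.
Proposition~\ref{prop:sandwich} therefore gives
\begin{equation}
\label{eq:one}
  \val(\game)=1\iff([n],[n])\text{ is good for every positive multiple
  $n$ of $L$.}
\end{equation}
This condition involves infinitely many parity games. We show that
their winning regions are defined by formulas of monadic second-order
logic (MSO) that do not depend on $n$.

Fix $n$ for now. Let $U(T)$ be the set of vertices $v$ such that Adam
wins $\game_n$ from $(v,T)$. Write $(f',X',Y')\preceq(f,X,Y)$ if
$Y'\subseteq Y$ and
\[
  (f'=f\text{ and }X'\subseteq X)\quad\text{or}\quad
  (f'=1\text{ and }X'\subseteq Y).
\]
This relation is reflexive and transitive. Both a renewal and step~3
turn a configuration $T$ into a configuration $T'\preceq T$.

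\begin{lemma}
\label{lem:monotone}
  If $T'\preceq T$, then $U(T')\subseteq U(T)$.
\end{lemma}

\begin{proof}
  Suppose that Eve wins from $(v,T)$. By
  Lemma~\ref{lem:eve-to-coalition}, $K_n(T)$ is winnable from $v$. This
  set contains $c_b+Y'$ for all $b\ge1$. It contains $c_0+X'$ in the
  first case of the definition of $\preceq$, and $c_1+X'$ in the
  second. By Lemma~\ref{lem:coalition-to-eve}, Eve wins from $(v,T')$.
\end{proof}

\subparagraph*{Games with a fixed configuration.}
Let $Z$ map configurations to subsets of $V$, and let $T$ have a
non-empty front. The game $H(T,Z)$ is played on $V$. At vertex $v$, Eve
picks a pair that is legal for the flag of $T$, and Adam picks $v'$.
Let $T'$ be the configuration that step~3 produces from $T$.
\begin{itemize}
\item If $v'\in Z(T')$, the game stops and Adam wins.
\item Otherwise, if $T'\ne T$, the game stops and Eve wins.
\item Otherwise the game continues from $v'$.
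\end{itemize}
Eve wins an infinite play iff it satisfies $\Omega$. This is again a
finite parity game. Define $U_0(T)=\emptyset$ and
\[
  U_{j+1}(T)=\{v\mid\text{Adam wins }H(T',U_j)\text{ from $v$ for some
  $T'\preceq T$ with a non-empty front}\}.
\]
Each $U_j$ is monotone for $\preceq$. Enlarging $Z$ can only help Adam
in $H(T,Z)$, so the sets $U_j(T)$ increase with $j$. As there are
finitely many configurations, the sequence reaches a fixed point
$U_\infty$.

\begin{lemma}
\label{lem:limit}
  $U_\infty=U$.
\end{lemma}

\begin{proof}
  We first show $U_j(T)\subseteq U(T)$ by induction on $j$. Suppose
  that Adam wins $H(T',U_j)$ from $v$, where $T'\preceq T$ has a
  non-empty front. Let him follow the same strategy in $\game_n$ from
  $(v,T')$. If $H(T',U_j)$ never stops, there is no renewal and
  $\Omega$ is violated. If it stops, the position $(v',T'')$ reached
  satisfies $v'\in U_j(T'')\subseteq U(T'')$, and Adam wins from there.
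  So $v\in U(T')$, and $v\in U(T)$ by Lemma~\ref{lem:monotone}.

  Conversely, we show that Eve wins from $(v,T)$ if
  $v\notin U_\infty(T)$. She plays in phases, each of which starts in
  such a position. Let $T'\preceq T$ be the configuration after step~1.
  If its front is empty, then so is its tail, and every round has a
  renewal. Otherwise, since $U_\infty$ is a fixed point, Adam does not
  win $H(T',U_\infty)$ from $v$. Eve follows a winning strategy of that
  game until it stops. It can only stop in a position $(v',T'')$ with
  $T''\ne T'$ and $v'\notin U_\infty(T'')$, where she starts a new
  phase.

  If some phase lasts forever, the play satisfies $\Omega$. Otherwise,
  the front or the tail loses an element infinitely often, which
  requires infinitely many renewals. Eve wins in both cases.
\end{proof}

Although chains of configurations get longer as $n$ grows, the number
of iterations needed is bounded independently of $n$.

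\begin{lemma}
\label{lem:stable}
  Let $J_e=e(e+1)/2$. If $|U(T)|=e$, then $U_j(T)=U(T)$ for all
  $j\ge J_e$. In particular $U=U_{J_{|V|}}$.
\end{lemma}

\begin{proof}
  We use induction on $e$. The case $e=0$ follows from
  Lemma~\ref{lem:limit}. Let $e\ge1$. Among the configurations
  $T_0\preceq T$ with $U(T_0)=U(T)$, choose one that is minimal for the
  preorder $\preceq$. By Lemma~\ref{lem:monotone}, each $T'\preceq T_0$
  is of one of two kinds.
  \begin{itemize}
  \item $|U(T')|<e$. Then $U_j(T')$ is constant for $j\ge J_{e-1}$, by
    induction.
  \item $T_0\preceq T'$. Then $U_j(T')=U_j(T_0)$ for all $j$, by
    monotonicity of $U_j$.
  \end{itemize}
  The set $U_{j+1}(T_0)$ depends only on the sets $U_j(T')$ with
  $T'\preceq T_0$. For $j\ge J_{e-1}$, it is therefore determined by
  $U_j(T_0)$, in a way that does not depend on $j$. From that index on,
  the increasing sequence $(U_j(T_0))_j$ is constant as soon as two
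  consecutive terms agree. Its limit has $e$ elements, so it is reached
  by the index $J_{e-1}+e=J_e$. Finally
  $U(T)=U_{J_e}(T_0)\subseteq U_{J_e}(T)\subseteq U(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}(2)]
  By induction on $j$, we construct MSO formulas $\varphi_{j,v,f}(X,Y)$
  that hold in $([n],<)$ iff $v\in U_j(f,X,Y)$, for every positive
  multiple $n$ of $L$. For $j=0$ we take the formula \emph{false}.

  A segment is encoded by a state and by set variables for its word and
  for the run of $\dfa$ on it. The relation $\lto$ is a fixed finite
  relation. Hence MSO can quantify over legal pairs and describe the
  configuration $T'$ produced by step~3 from $T=(f,X,Y)$. Using the
  formulas of level $j$, we can thus express, for $v\in V$ and
  $B\subseteq V$, that $B$ is \emph{available} at $v$, in the following
  sense: Eve has a legal pair at $v$ such that no answer $v'$ gives
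  $v'\in U_j(T')$, and $B$ is the set of answers that give $T'=T$.

  Consider the parity game on $V$ in which Eve picks an available set
  $B$, Adam picks the next vertex in $B$, and a player who cannot move
  loses. It has the same winning regions as $H(T,U_j)$, and it is
  determined by the truth values of $|V|2^{|V|}$ formulas. Solving it
  for every assignment of truth values expresses ``Adam wins $H(T,U_j)$
  from $v$'' as a Boolean combination of these formulas. An existential
  quantification over the $\preceq$-smaller configurations with a
  non-empty front then gives $\varphi_{j+1,v,f}$.

  By~\eqref{eq:one} and Lemma~\ref{lem:stable}, $\val(\game)<1$ iff
  $\varphi_{J_{|V|},v_0,0}([n],[n])$ holds for some positive multiple
  $n$ of $L$. This is the satisfiability of an MSO sentence over finite
  linear orders, which is decidable by the
  B\"uchi--Elgot--Trakhtenbrot theorem (see~\cite{Tho97}).
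\end{proof}

\section{Solving the private coalition value problem}
\label{sec:private}

The strategies of Section~\ref{sec:shared} require all agents to agree
on which sizes are given up, so private coins call for other arguments.
The two parts of Theorem~\ref{thm:private} are proved in
Sections~\ref{subsec:safety} and~\ref{subsec:undec}.

\subsection{Approximation for safety objectives}
\label{subsec:safety}

We may assume that the objective is to stay in a set $S\subseteq V$,
and that $v_0\in S$.

\subparagraph*{Reduction to stochastic matrices.}
We use the tree unfolding of~\cite{BBM20}, one size at a time. Let
$\mathcal H$ be the finite set of histories in $v_0S^*$ without a
repeated vertex, and let $\Gamma=\Sigma^{\mathcal H}$. A word
$\gamma\in\Gamma^\omega$ assigns a move $\gamma(h)\in\Sigma^\omega$ to
each $h\in\mathcal H$. Say that $\gamma_{\le k}$ is \emph{safe} if no
history $hv'$ with $h\in\mathcal H$ and $v'\notin S$ is $k$-compatible
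with these moves. This is a Boolean combination of conditions of the
form $\gamma(h)_{\le k}\in\Delta(v,v')$, so the safe words form a
regular language over $\Gamma$.

If $\gamma$ is the restriction of a strategy $\sigma$ to $\mathcal H$,
then $\gamma_{\le k}$ is safe for every $k\in W(\sigma)$. Conversely,
erase loops as in~\cite{BBM20}: let $\zip(v_0)=v_0$, and let
$\zip(hv')$ be the prefix of $\zip(h)v'$ that ends at the first
occurrence of $v'$. Given $\gamma$, set $\sigma(h)=\gamma(\zip(h))$ for
$h\in v_0S^*$. By induction on $h\in v_0S^*$, if $hv'$ is
$k$-compatible with $\sigma$, then $\zip(h)v'$ is $k$-compatible with
$\gamma$. So $k\in W(\sigma)$ whenever $\gamma_{\le k}$ is safe.

Both translations act on each agent separately, and hence preserve
independence. Take a complete DFA for the safe words. Let $F$ be its
set of accepting states, let $x_0$ be the Dirac row vector on its
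initial state, and let $\mats$ be the convex hull of the transition
matrices of the letters of $\Gamma$. Then
\begin{equation}
\label{eq:pval}
  \pval(\game)=\sup_{M_1,M_2,\ldots\in\mats}\ \inf_{k\ge1}\
  (x_0M_1\cdots M_k)(F).
\end{equation}
Let $\alpha_N$ be the same quantity with $k$ restricted to $[N]$. By
compactness of $\mats^\omega$, the supremum in~\eqref{eq:pval} is
attained and $\alpha_N$ decreases to $\pval(\game)$. It remains to
approach $\pval(\game)$ from below.

\subparagraph*{Periodic trajectories.}
We write $\|\cdot\|$ for the $\ell_1$ norm, which multiplication by a
stochastic matrix does not increase. It is not enough to repeat a
sequence of matrices that almost returns to its starting distribution,
because small leaks of probability add up. The next lemma gives an
exact return. Splitting the mass into parts with disjoint supports is
related to the super-supports of Chatterjee, Saona and
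Ziliotto~\cite{CSZ22}, who obtain eventually periodic strategies for
long-run averages. Here we need a bound at every step.

\begin{lemma}
\label{lem:closing}
  Let $x_k=x_0M_1\cdots M_k$ with all $M_k\in\mats$, and let $\Lambda$
  be the set of limit points of $(x_k)_k$. For every $\eta>0$ there are
  a distribution $z$ and matrices $N_1,\dots,N_\ell\in\mats$, with
  $\ell\ge1$, such that $zN_1\cdots N_\ell=z$ and $zN_1\cdots N_t$ is
  within distance $\eta$ of $\Lambda$ for all $0\le t\le\ell$.
\end{lemma}

\begin{proof}
  An \emph{$r$-splitting} consists of non-zero non-negative vectors
  $y^1,\dots,y^r$ and matrices $N_1,N_2,\ldots\in\mats$ such that, for
  every $t\ge0$, the vectors $y^j_t=y^jN_1\cdots N_t$ have pairwise
  disjoint supports and their sum is in $\Lambda$. By compactness, for
  each $x\in\Lambda$ there is $M\in\mats$ with $xM\in\Lambda$. So
  $1$-splittings exist. As $r$ is bounded by the number of states, we
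  can fix the largest $r$ for which an $r$-splitting exists.

  Fix also the masses $\|y^1\|,\dots,\|y^r\|$ of one $r$-splitting. The
  $r$-splittings with these masses form a compact metrizable space,
  which the time shift maps continuously into itself. By Zorn's lemma
  it has a minimal non-empty closed subset that is stable under the
  shift. In this subset, choose a splitting for which the total size of
  the supports $D_j$ of the vectors $y^j$ is largest. By minimality,
  every tail of its orbit is dense in the subset. Hence there are times
  $t_1<t_2<\cdots$ such that $y^j_{t_e}\to y^j$ for all $j$.

  For large $e$, the support of $y^j_{t_e}$ contains $D_j$ for all $j$,
  and so it equals $D_j$ by the choice of the splitting. Thus
  $P_e=N_1\cdots N_{t_e}$ restricts to a stochastic matrix on each
  $D_j$. Passing to a subsequence, we may assume $P_e\to P$. Then $P$
  is stochastic on each $D_j$, and $y^jP=y^j$.

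  We claim that $P$ is irreducible on $D_j$. It has a stationary vector
  that is positive on $D_j$, so $D_j$ is a disjoint union of closed
  irreducible classes. If there were several, we could write
  $y^j=y'+y''$ with $y'$ and $y''$ non-zero, non-negative, fixed by $P$
  and with disjoint supports. The norm $\|(y'-y'')N_1\cdots N_t\|$ is
  non-increasing in $t$. Along the times $t_e$ it tends to its initial
  value $\|y'\|+\|y''\|$, so it is constant. The images of $y'$ and
  $y''$ then have disjoint supports at all times. This gives an
  $(r+1)$-splitting, a contradiction.

  Hence $y^j$ is the only non-negative vector of its mass that is
  supported in $D_j$ and fixed by $P$. Let $z^j_e$ be a non-negative
  vector of the same mass, supported in $D_j$ and fixed by $P_e$. Every
  limit point of $(z^j_e)_e$ is fixed by $P$, so $z^j_e\to y^j$. For
  large $e$, the distribution $z=\sum_jz^j_e$ is within $\eta$ of
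  $\sum_jy^j$. Then $zN_1\cdots N_t$ is within $\eta$ of
  $\sum_jy^j_t\in\Lambda$ for all $t$, and we take $\ell=t_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}(1)]
  A \emph{certificate} for a rational $\theta$ consists of a
  distribution $z$ and matrices $M_1,\dots,M_i$, $N_1,\dots,N_\ell$ in
  $\mats$, with $\ell\ge1$, such that
  \begin{itemize}
  \item $\|x_0M_1\cdots M_i-z\|\le\eps/2$ and $zN_1\cdots N_\ell=z$;
  \item $(x_0M_1\cdots M_k)(F)\ge\theta$ for $k\in[i]$, and
    $(zN_1\cdots N_t)(F)\ge\theta$ for $t\in[\ell]$.
  \end{itemize}
  The sequence $M_1\cdots M_i(N_1\cdots N_\ell)^\omega$ then gives a
  private strategy with guarantee at least $\theta-\eps/2$.

  Every $\theta<\pval(\game)$ has a certificate. Indeed, take an
  optimal sequence in~\eqref{eq:pval}. All points of $\Lambda$ give $F$
  mass at least $\pval(\game)$. Apply Lemma~\ref{lem:closing} with
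  $\eta<\min(\eps/2,\pval(\game)-\theta)$, and choose $i$ such that
  $x_i$ is within $\eps/2$ of $z$.

  We now enumerate all tuples $(\theta,N,i,\ell)$. We stop when
  $\alpha_N\le\theta+\eps/2$ and $\theta$ has a certificate with
  lengths $i$ and $\ell$. Both conditions are first-order sentences
  over the ordered field of reals. They are thus decidable, and a
  certificate with real algebraic probabilities can be
  computed~\cite{Tar51}. The search stops, because any $\theta$
  strictly between $\pval(\game)-\eps/2$ and $\pval(\game)$ eventually
  succeeds. When it stops, $|\pval(\game)-\theta|\le\eps/2$, and the
  certificate guarantees at least $\pval(\game)-\eps$.
\end{proof}

\subsection{Inapproximability for all other $\omega$-regular objectives}
\label{subsec:undec}

A \emph{simple probabilistic automaton} $\pfa$ over an alphabet $A$ has
finitely many states, an initial state, accepting states and a function
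$\tau$. On letter $a$ it moves from state $q$ to $\tau(q,a,\beta)$,
where $\beta$ is a fresh fair bit. Let $\val(\pfa)$ be the supremum of
the acceptance probabilities of finite words. We use the following
result: no algorithm distinguishes simple probabilistic automata with
$\val(\pfa)=1$ from those with $\val(\pfa)\le1/2$~\cite{GO10,Fij17}.

The difficulty is that arenas contain no randomness. The bits must come
from the agents, who would like to bias them. We first treat
reachability.

\begin{lemma}
\label{lem:pfa}
  From $\pfa$ one can compute a game $\game$ on a deterministic arena,
  with a reachability objective, such that
  $\val(\pfa)\le\pval(\game)\le\max(1/2,\val(\pfa))$.
\end{lemma}

\begin{proof}
  Let $\Sigma=A\sqcup\{0,1,\#\}$. The vertices are $v_0$, $v$, and two
  sinks $\top$ and $\bot$. The goal is to reach $\top$. Vertex $v$ is
  as in the right game of Fig.~\ref{fig:examples}: words in $0^+$ loop,
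  words in $0^*1$ lead to $\top$, and all others lead to $\bot$.

  At $v_0$, agents with an odd identifier give \emph{instructions}.
  Agents with an even identifier give \emph{bits}, where any action
  other than $1$ counts as $0$. A DFA, called the monitor, reads the
  word. It stores a state $q$ of $\pfa$, initially the initial state.
  It also stores the parity of the current \emph{group} of bits, and
  whether this group contains a $1$.
  \begin{itemize}
  \item On an instruction $a\in A$, it rejects if the group contains no
    $1$. Otherwise it replaces $q$ by $\tau(q,a,\beta)$, where $\beta$
    is the parity of the group, and it starts a new group.
  \item On the instruction $\#$, it accepts if $q$ is accepting, and
    rejects otherwise.
  \item It ignores the instructions $0$ and $1$.
  \end{itemize}
  Acceptance and rejection are final. A word leads from $v_0$ to $\bot$
  if it has even length and ends with $1$, or if the monitor has
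  rejected. Any other word leads to $\top$ if the monitor has accepted,
  and to $v$ otherwise.

  For the lower bound, fix $a_1\cdots a_\ell\in A^*$, a real
  $0<p<1/2$ and an integer $N$. The odd agents give the instructions
  $a_1,\dots,a_\ell$, padded with $0$'s so that each closes a group of
  $N$ bits. They then give $\#$, say at position $k_0$. Each even agent
  before $k_0$ plays $1$ with probability $p$, and $0$ otherwise. All
  agents after $k_0$ play $0$. At $v$, the coalition plays
  $e_{k_0},e_{k_0-1},\dots,e_1$.

  A size $k<k_0$ is lost only if Agent~$k$ plays $1$ at $v_0$ or one of
  the $\ell$ groups contains no $1$. This has probability at most
  $p+\ell(1-p)^N$. A size $k\ge k_0$ is won iff the monitor accepts. As
  $N\to\infty$, the probability of this tends to the acceptance
  probability of $a_1\cdots a_\ell$. Letting $N\to\infty$ and then
  $p\to0$ gives $\pval(\game)\ge\val(\pfa)$.

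  For the upper bound, let $\mu$ be private with $g(\mu)>1/2$. For even
  $k$, let $p_k$ be the probability that Agent~$k$ plays $1$ at $v_0$.
  Size $k$ is lost when she does, so $p_k<1/2$. As seen in
  Section~\ref{sec:intro}, under any pure strategy only finitely many
  sizes reach $\top$ through $v$. So $W(\sigma)$ is finite unless the
  monitor accepts on $\sigma(v_0)$. Letting the size tend to infinity,
  we see that $g(\mu)$ is at most the probability that the monitor
  accepts.

  Condition on the sequence of instructions, which is independent of
  the bits. If it contains no $\#$, the monitor does not accept.
  Otherwise, let $a_1,\dots,a_\ell$ be its letters from $A$ before the
  first $\#$. They close disjoint groups of bits. For such a group $B$,
  set
  \[
    z=\prod_{k\in B}(1-p_k),\qquad b=\prod_{k\in B}(1-2p_k),
    \qquad\text{so that } 0\le b\le z.
  \]
  The group has odd parity with probability $(1-b)/2\le1/2$. It has
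  even parity and contains a $1$ with probability $(1+b)/2-z\le1/2$. By
  independence, each sequence of $\ell$ parities is delivered without
  rejection with probability at most $2^{-\ell}$. The monitor therefore
  accepts with probability at most that of $a_1\cdots a_\ell$ in
  $\pfa$. Hence $g(\mu)\le\val(\pfa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}(2)]
  Let $\overline\Omega$ be the topological closure of $\Omega$. The set
  $\overline\Omega\setminus\Omega$ is $\omega$-regular and non-empty,
  so it contains a word $xy^\omega$ with $x,y\in C^+$. Replacing $x$ by
  some $xy^i$ and $y$ by one of its powers, we may assume that a
  deterministic parity automaton for $\Omega$ is in the same state
  after $x$ and after $xy$. Since $x$ is a prefix of a word of
  $\Omega$, there is an ultimately periodic $z$ with $xz\in\Omega$.
  Thus $xy^iz\in\Omega$ for all $i\ge0$, while $xy^\omega\notin\Omega$.

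  In the arena of Lemma~\ref{lem:pfa}, replace $v_0$ by a path colored
  $x$, the vertex $v$ by a path colored $y$, the sink $\bot$ by a cycle
  colored $y$, and the sink $\top$ by a lasso colored $z$. The new
  edges carry $\Sigma^+$. The edges that left $v_0$ and $v$ now leave
  the last vertex of the corresponding path, and they enter the first
  vertex of their target. The new arena is deterministic, and a
  compatible play satisfies $\Omega$ iff it enters the lasso. In the
  added rounds the actions have no effect and nothing is revealed, so
  the private value is unchanged. It is $1$ if $\val(\pfa)=1$, and at
  most $1/2$ if $\val(\pfa)\le1/2$.
\end{proof}

\section{Future work}
\label{sec:conclusion}

We have not determined the exact complexity of the problems solved
here. The approximation algorithm for a shared seed is triply
exponential in the game. The procedure for value~$1$ goes through MSO
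and is non-elementary, and we have no bound on the running time for
safety with private coins.

On non-deterministic arenas, we let the environment know the random
draw. The synthesized strategies keep their guarantee against an
environment that knows less, but they may then no longer be
near-optimal. Computing the value against such an environment, or on
arenas with probabilistic transitions, seems to require a version of
the two-block game in which the front and the tail are vectors of
probabilities.

\end{document}
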